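# A Posterior Interpretation of Semi-gradient TD Learning in the NTK Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of value networks often stand in for the posterior over value functions in reinforcement learning (RL). In supervised learning, neural tangent kernel (NTK) theory justifies this practice, since a wide network with a randomized prior and noisy targets converges to a posterior sample. Wu et al. [2026] argue that no such construction exists for semi-gradient temporal difference (TD) learning. We show that one does exist if the transitions are treated as unknown and the random perturbation is multiplied by a single scalar, the standard deviation of the network's own bootstrapped target. The posterior is that of conjugate Gaussian process regression, with the NTK, on rewards and next states.

For policy evaluation, our sampler consists of two TD runs and a scalar quadratic equation. Under a coupling, its output equals an exact posterior sample whenever the quadratic has a positive root. The probability of having no such root is at most twice the posterior probability that the discounted return diverges. This holds for any regularization, any number of parameters, and any adaptively collected dataset with a unique TD fixed point. For Q-learning with clipped values, the total variation error is at most the expected number of surplus solutions of the Bellman equation, which we prove is exponentially small under a gain condition. We also obtain posterior upper confidence bounds from finite ensembles.

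## 1 INTRODUCTION

A Bayesian agent can explore by drawing an environment from its posterior and acting optimally in it [Strens, 2000]. This strategy has strong guarantees [Goo and Hong, 2026], but it requires sampling and solving a model. Deep RL commonly omits the model and trains value networks with randomized priors by semi-gradient TD [Osband et al., 2018]. The hope is that these networks are distributed like the value functions of posterior models.

For regression with wide networks, the corresponding statement is a theorem [He et al., 2020]. For semi-gradient TD, Wu et al. [2026] compare the trained network with the posterior of a Gaussian process (GP) placed directly on the value function. They find a mismatch that no choice of network prior removes, and conclude that the algorithm has no posterior interpretation. They therefore derive an upper confidence bound (UCB) by other means.

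The posterior in that comparison treats next states as given covariates. We instead place the GP on the environment, so that next states are observations of unknown dynamics. For any fixed bootstrap target, the Bellman backup then has a Gaussian posterior, whose scale depends on the target. The difficulty is that the value function is its own target, and so depends on the same random model that backs it up. We show that one scalar equation accounts for this dependence.

We make three contributions.

1. We compare the solutions of the Bellman equation of a posterior model with the equilibria of *self-scaled* semi-gradient TD. Their expected signed counts agree in every set, for every locally Lipschitz backup.
2. We turn this identity into posterior samplers for policy evaluation and Q-learning. The guarantees are nonasymptotic and allow cycles, generalization across states, and adaptive data collection.
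3. We derive posterior UCBs and identify the factor that relates the predictive variance to the width of the posterior.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 shows that a fixed scale cannot give a posterior and proves the comparison theorem. Sections 5 and 6 treat policy evaluation and Q-learning. Section 7 gives the UCBs, and Section 8 states the limitations.

## 2 RELATED WORK

The TD fixed point is known to equal the value function of the least-squares model, both for linear features [Boyan, 1999, Parr et al., 2008] and for kernels [Taylor and Parr, 2009]. Our results extend this equivalence from a point estimate to the posterior distribution.

Several other works give TD learning a Bayesian form. GPTD places a prior on the value function and postulates a noise model for the rewards [Engel et al., 2005, Lederer et al., 2026]. Tziortziotis and Dimitrakakis [2017] attach a Gaussian likelihood to the TD equation. Fellows et al. [2021] infer the Bellman operator and recover least-squares TD from its posterior mean. Zanger et al. [2026] compute the Gaussian law of linearized networks trained by semi-gradient TD, and Wu et al. [2026] justify the linearization under large regularization. Guarantees that relate value-based methods to a posterior over *environments* have relied on tabular, acyclic problems with independent state-action pairs [O'Donoghue et al., 2018, Osband et al., 2019, Luis et al., 2024]. Luis et al. note that function approximation violates this independence. To our knowledge, no earlier result identifies the law of a semi-gradient learner with such a posterior at finite sample size.

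Our tools come from elsewhere. In dimension one, Theorem 5.1 is essentially the approximation of Geary [1930] and Hinkley [1969] for a ratio of normal variables. Bayesian readings of instrumental variable estimators, of which the TD fixed point is one, appear in Kleibergen and Zivot [2003] and Wang et al. [2021]. We use the Kac–Rice method [Azaïs and Wschebor, 2009], together with the familiar observation that signed counts are easier to compute than unsigned ones [Adler and Taylor, 2007]. Fyodorov and Khoruzhenko [2016] use Kac–Rice counts to detect when a random system has a single equilibrium. The second moment calculation in Lemma 6.1 follows Bordenave et al. [2022].

## 3 PRELIMINARIES

We write $\|u\|_A^2=u^TAu$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_2$ and $\|\cdot\|_{HS}$, and $D$ denotes the Jacobian. Except in Theorem 4.1, all probabilities in our results are conditional on the dataset.

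### 3.1 NEURAL NETWORKS

We work with the linearized network $f(x;\theta)=\phi(x)^T\theta$ [Jacot et al., 2018]. Here $\phi(x)\in\mathbb R^d$ is the gradient at initialization, $\theta$ is the displacement from the initial parameters, and the initial output has been subtracted. The NTK is $\Theta(x,y)=\phi(x)^T\phi(y)$. The dimension $d$ is arbitrary, so the infinite-width NTK on any finite set of inputs is included.

### 3.2 SEMI-GRADIENT TD

The dataset consists of $M$ transitions $(x_i,r_i,x_i')$. Let $\Phi$ have rows $\phi(x_i)^T$. Fix a discount $\gamma\in(0,1)$ and a regularization factor $\beta>0$, and put $\Lambda=\Phi^T\Phi+\beta I$.

The bootstrapped value of a next state is $V_\theta(x')=\chi(x')^Tv(\theta)$. Here $\chi(x')\in\mathbb R^m$ encodes the state and $v:\mathbb R^d\to\mathbb R^m$ is locally Lipschitz. Terminal states have zero features and zero encoding. There are two main examples.

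- **Policy evaluation:** $\chi=\phi$ and $v(\theta)=\theta$.
- **Q-learning:** $\chi$ is the one-hot encoding of the observed nonterminal next states, and $v(\theta)_{x'}$ is $\max_{a\in\mathcal A}\phi(x',a)^T\theta$ clipped to $[-V_{\max},V_{\max}]$.

Define the outcome $o_i=(r_i,\chi(x_i'))$, the matrix $O$ with rows $o_i^T$, and $c(\theta)=(1,\gamma v(\theta))$. The vector of TD targets is then $Oc(\theta)$, and the regularized semi-gradient is
$$g(\theta)=\Lambda\theta-\Phi^TOc(\theta).$$

To randomize training at scale $s>0$, draw independent $\epsilon\sim\mathcal N(0,I_M)$ and $\tilde\theta\sim\mathcal N(0,I_d/\beta)$. Add $s\epsilon$ to the rewards and regularize toward $s\tilde\theta$. The latter is equivalent to adding an untrainable prior function with law $\mathcal{GP}(0,s^2\Theta/\beta)$. Training follows
$$\dot\theta=-(g(\theta)-s\zeta),\qquad \zeta=\Phi^T\epsilon+\beta\tilde\theta\sim\mathcal N(0,\Lambda).\tag{1}$$
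The recipe of He et al. [2020] corresponds to $s=\sqrt\beta$.

### 3.3 GAUSSIAN PROCESS MODEL

An environment is a matrix $B\in\mathbb R^{d\times(1+m)}$ together with a noise covariance $C\succ0$. Given the environment, the past, and $x_i$,
$$o_i\sim\mathcal N(B^T\phi(x_i),C).$$
The input $x_i$ may depend arbitrarily on the past. Given $C$, the rows of $B$ have independent $\mathcal N(0,C/\beta)$ priors, so the mean outcome is a vector-valued GP with kernel $\Theta\otimes C/\beta$. Either $C$ is *known*, or it is *unknown* with inverse Wishart prior $\mathcal{IW}(\Psi_0,\nu_0)$, where $\nu_0>m$.

This likelihood is exact when the features follow a linear Gaussian system. For one-hot encodings, it is the regression likelihood commonly used for labels in the wide network literature [Lee et al., 2018].

A value function of the environment is a solution of its Bellman equation,
$$\theta=Bc(\theta).\tag{2}$$
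At a solution, $f(x;\theta)$ equals the model's expectation of $r+\gamma V_\theta(x')$ at every $x$.

**Theorem 3.1** [Dawid, 1981, Gupta and Nagar, 2000]**.** *Let $\hat B=\Lambda^{-1}\Phi^TO$ and $W=\Lambda(B-\hat B)$. Given the data and $C$, the rows of $\Lambda^{-1/2}W$ are independent $\mathcal N(0,C)$.*

*If $C$ is unknown, its posterior is $\mathcal{IW}(\Psi,\nu_0+M)$ with $\Psi=\Psi_0+O^TO-\hat B^T\Lambda\hat B$. For fixed $c\ne0$, the ratio $c^T\Psi c/c^TCc$ is then chi-squared with $k=\nu_0+M-m$ degrees of freedom. It is independent of $Cc/c^TCc$, which has mean $\Psi c/c^T\Psi c$.*

We also use the area formula and Gaussian concentration.

**Theorem 3.2** [Evans and Gariepy, 2015]**.** *Let $\Xi:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz, and let $U$ have density $p_U$. For Borel $h\ge0$,*
$$\mathbb E\sum_{\theta:\,\Xi(\theta)=U}h(\theta)=\int h(\theta)\,p_U(\Xi(\theta))\,|\det D\Xi(\theta)|\,d\theta .$$
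*In particular, almost surely no solution lies in a given null set or has a singular Jacobian.*

**Theorem 3.3** [Wainwright, 2019]**.** *For $\xi\sim\mathcal N(0,I)$, any matrix $L$, and $t\ge0$, we have $\mathbb P(\|L\xi\|>\|L\|_{HS}+t\|L\|_2)\le e^{-t^2/2}$.*

## 4 PREDICTIVE AND POSTERIOR DISTRIBUTIONS

### 4.1 A FIXED SCALE

We first strengthen the negative conclusion of Wu et al. [2026]. With a fixed scale, no prior or likelihood on environments makes the ensemble a posterior, except in a degenerate case.

**Theorem 4.1.** *Consider policy evaluation with a fixed $s>0$ and an input $x$ with $\phi(x)\neq0$. Suppose that $(\theta^*,r,x')$ has a joint law with $\theta^*\sim\mathcal N(0,s^2I/\beta)$, the law of the ensemble without data. Suppose also that, given $(r,x')$, Equation 1 on the transition $(x,r,x')$ has a unique equilibrium, whose law is the conditional law of $\theta^*$. Then $\phi(x')$ is almost surely a multiple of $\phi(x)$.*

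*Proof.* Write $\phi=\phi(x)$, $\phi'=\phi(x')$, and $\psi=\phi-\gamma\phi'$. Take $(\tilde\theta,\epsilon)$ independent of $(r,x')$. The equilibrium
$$\theta=s\tilde\theta+\phi\,\frac{r+s\epsilon-s\psi^T\tilde\theta}{\beta+\psi^T\phi}$$
then has the law of $\theta^*$. Its component $u$ orthogonal to $\phi$ equals that of $s\tilde\theta$. Hence $\phi^T\theta=Y+\alpha\,\phi'^Tu$, where $\alpha\ne0$ and $(Y,\alpha,\phi')$ is independent of $u$.

Under $\mathcal N(0,s^2I/\beta)$, the variables $\phi^T\theta$ and $u$ are independent. So the law of $Y+\alpha\phi'^Tu_0$ is the same for almost every $u_0\perp\phi$, and by continuity for all of them. Replacing $u_0$ by $nu_0$, dividing by $n$, and letting $n\to\infty$ gives $\phi'^Tu_0=0$ almost surely. Apply this to a basis of $\phi^\perp$. □

### 4.2 A SELF-CONSISTENT SCALE

If $C$ is known, put $\Psi=C$. If $C$ is unknown, take $\Psi$ from Theorem 3.1, and divide $\zeta$ by the square root of an independent chi-squared variable with $k$ degrees of freedom. In both cases, define
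$$S(\theta)=\|c(\theta)\|_\Psi>0 .$$
A *self-scaled equilibrium* is an equilibrium of Equation 1 whose scale is $s=S(\theta)$, that is, a solution of
$$g(\theta)=S(\theta)\,\zeta .\tag{3}$$

For known $C$, the scale $S(\theta)$ is the noise standard deviation of the target $r+\gamma V_\theta(x')$. For unknown $C$, it measures how well the current targets can be fitted:
$$S(\theta)^2=\|c(\theta)\|_{\Psi_0}^2+\min_w\big(\|Oc(\theta)-\Phi w\|^2+\beta\|w\|^2\big).$$
Neither case requires sampling a transition model.

Let $N(A)$ and $\tilde N(A)$ be the numbers of solutions in $A$ of Equations 2 and 3. The *index* of a solution is the sign of the Jacobian determinant of $\theta-Bc(\theta)$ or $g(\theta)-S(\theta)\zeta$, respectively.

**Theorem 4.2.** *For every dataset and every Borel set $A\subseteq\mathbb R^d$,*
$$\mathbb E\tilde N(A)\le\mathbb EN(A).$$
*If $\mathbb EN(A)<\infty$, the expected sums of indices of the solutions in $A$ are equal for the two equations.*

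*Proof.* Let $p_\theta$ be the density of $S(\theta)\zeta$. We suppress the argument $\theta$ of $g$, $c$, and $S$. Theorem 3.2 with $\Xi=g/S$ and $U=\zeta$ gives $\mathbb E\tilde N(A)=\int_A|q|$, where
$$q(\theta)=p_\theta(g)\det\big(Dg-g\nabla S^T/S\big).\tag{4}$$
The index of a solution at $\theta$ is the sign of $q(\theta)$.

*Known covariance.* Multiplying Equation 2 by $\Lambda$ turns it into $g=Wc$. Choose $\sigma>0$ with $C\succeq\sigma^2e_1e_1^T$. We can write $W=\sigma\zeta_0e_1^T+W'$, with $\zeta_0\sim\mathcal N(0,\Lambda)$ independent of the Gaussian matrix $W'$. The first coordinate of $c$ is 1, so the equation becomes $(g-W'c)/\sigma=\zeta_0$, and $W'Dc=WDc$.

Apply Theorem 3.2 given $W'$, and then average over $W'$. Since $Wc$ has density $p_\theta$ for fixed $\theta$, Bayes' rule gives $\mathbb EN(A)=\int_A\omega$, where
$$\omega(\theta)=p_\theta(g)\,\mathbb E\big[\,|\det(Dg-WDc)|\ \big|\ Wc=g\big].\tag{5}$$
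When $\int_A\omega<\infty$, the expected sum of indices is the same integral without the absolute value.

The condition $Wc=g$ imposes one linear constraint on each row of $\Lambda^{-1/2}W$. These rows therefore remain independent, and $\mathbb E[W\mid Wc=g]=gc^TC/S^2$. A determinant is linear in each row. Applying this to $\Lambda^{-1/2}(Dg-WDc)$ gives
$$\mathbb E[\det(Dg-WDc)\mid Wc=g]=\det\Big(Dg-g\,\frac{c^TC}{c^TCc}\,Dc\Big).\tag{6}$$
Since $\nabla S^T=c^TC\,Dc/S$, this is the determinant in Equation 4. The signed densities agree, and Jensen's inequality gives $|q|\le\omega$.

*Unknown covariance.* Given $C$, the signed density of solutions of Equation 2 is a product of two factors. The first is the $\mathcal N(0,(c^TCc)\Lambda)$ density at $g$, which depends on $C$ only through $c^TCc$. The second is the determinant in Equation 6, which is affine in $Cc/c^TCc$ because the perturbation has rank one. By Theorem 3.1 the factors are independent. Their means are $p_\theta(g)$ and the determinant in Equation 4. Averaging over $C$ thus gives the signed density $q$, and its absolute value is again at most the unsigned density. □

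## 5 POSTERIOR SAMPLING FOR POLICY EVALUATION

In this section $v$ is linear, so $Dc$ and $Z=Dg$ are constant matrices. We assume that $Z$ is invertible, which says that the TD fixed point is unique. The sampler has three steps.

1. Compute the TD fixed point $\hat\theta=Z^{-1}\Phi^Tr$.
2. Compute $e=Z^{-1}\zeta$, the equilibrium of Equation 1 with $r=0$ and $s=1$.
3. Put $\hat s=S(\hat\theta)$, $a=\|Dc\,e\|_\Psi$, and $b=c(\hat\theta)^T\Psi Dc\,e$. Return $\theta^{TD}=\hat\theta+se$, where $s$ is the smallest positive root of
$$s^2=\hat s^2+2bs+a^2s^2 .\tag{7}$$
If there is no positive root, report failure.

The first two steps are ordinary semi-gradient TD runs whenever TD converges.

On the model side, put $w=Be_1$ and $T=B\,Dc$, so that Equation 2 reads $\theta=w+T\theta$. The polynomial $\det(I-B\,Dc)$ is nonzero at $\hat B$, and $B$ has a density. Hence there is almost surely a unique solution $\theta^*$. It equals the expected discounted return $\sum_{t\ge0}T^tw$ whenever that series converges.

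**Theorem 5.1.** *For every dataset with $Z$ invertible, and for known or unknown $C$, the following hold.*

*(i) For every Borel set $A$,*
$$\mathbb P(\text{success},\ \theta^{TD}\in A)\le\mathbb P(\theta^*\in A).$$
*Consequently, there is a coupling under which $\theta^{TD}=\theta^*$ whenever the sampler succeeds.*

*(ii) We have*
$$1-2\,\mathbb P(\det(I-T)<0)=\operatorname{sgn}(\det Z)\,\mathbb P(a<1),\tag{8}$$
*and therefore*
$$\mathbb P(\text{failure})\le\mathbb P(a>1)\le2\,\mathbb P\Big(\sum_{t\ge0}T^tw\ \text{diverges}\Big).$$

*Proof.* Since $g(\theta)=Z(\theta-\hat\theta)$, the solutions of Equation 3 are the points $\hat\theta+se$ with $s=S(\hat\theta+se)$. These $s$ are the positive roots of Equation 7. By Theorem 4.2,
$$\mathbb P(\text{success},\ \theta^{TD}\in A)\le\mathbb E\tilde N(A)\le\mathbb EN(A)=\mathbb P(\theta^*\in A).$$
For the coupling, set $\theta^*=\theta^{TD}$ on success. On failure, draw $\theta^*$ from the normalized difference of the two measures. This proves (i).

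Let $H(s)=s-S(\hat\theta+se)$. This function is concave, satisfies $H(0)<0$, and has $H(s)/s\to1-a$ as $s\to\infty$. At a root,
$$\det(Z-\zeta\nabla S^T)=H'(s)\det Z .$$
Almost surely $a\ne1$ and all positive roots are simple. If $a<1$, there is exactly one positive root, and $H'>0$ there. If $a>1$, there are either no positive roots or two with opposite slopes.

The expected sum of indices for Equation 3 is therefore $\operatorname{sgn}(\det Z)\,\mathbb P(a<1)$. For Equation 2, it is $\mathbb E\operatorname{sgn}\det(I-T)$. Theorem 4.2 gives Equation 8. For either sign of $\det Z$, it follows that $\mathbb P(a>1)\le2\,\mathbb P(\det(I-T)<0)$.

Finally, if $\det(I-T)<0$, then $T$ has a real eigenvalue $\mu>1$ with a left eigenvector $u$. Given $T$, the vector $w$ has a density, so $u^Tw\neq0$ almost surely. Then $u^TT^tw=\mu^tu^Tw$ is unbounded and the series diverges. □

The sampler's total variation error thus equals its failure probability, which can be estimated by running it. On trajectory data, this probability is exponentially small. Let $\Phi'$ have rows $\phi(x_i')^T$, and let $C_\chi$ be the next-state block of $C$.

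**Corollary 5.1.** *Let $\chi=\phi$ and $v(\theta)=\theta$, and let $C$ be known with $C_\chi\preceq\Lambda/M$. Put $d_{\rm eff}=M\operatorname{tr}(C_\chi\Lambda^{-1})$. If $\Phi'^T\Phi'\preceq\Lambda$, then both TD runs converge. If also $M\ge4d_{\rm eff}/(1-\gamma)^2$, then*
$$\mathbb P(\text{failure})\le\exp\big(-(1-\gamma)^2M/8\big).$$

*Proof.* We have $Z=\Lambda^{1/2}(I-\gamma R)\Lambda^{1/2}$, where $R=\Lambda^{-1/2}\Phi^T\Phi'\Lambda^{-1/2}$ satisfies $\|R\|_2\le1$. The symmetric part of $Z$ is thus positive definite, which gives convergence. Moreover, $a=\|J\xi\|$ with $\xi=\Lambda^{-1/2}\zeta$ standard normal and $J=\gamma C_\chi^{1/2}\Lambda^{-1/2}(I-\gamma R)^{-1}$. The assumptions give $\|J\|_{HS}\le1/2$ and $\|J\|_2\le1/((1-\gamma)\sqrt M)$. Apply Theorem 3.3. □

For complete on-policy episodes, $\Phi'^T\Phi'\preceq\Lambda$ holds for every $\beta>0$, because each nonterminal next state is also an input. When $C_\chi$ is close to the empirical feature covariance, $d_{\rm eff}$ is essentially the effective dimension of the kernel.

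## 6 POSTERIOR SAMPLING FOR Q-LEARNING

We now let $v$ be nonlinear and bounded, as in Q-learning with clipping. Equations 2 and 3 are then fixed point equations of bounded continuous maps, so both have solutions by Brouwer's theorem. Let $\theta^*$ and $\theta^{TD}$ be solutions selected by arbitrary measurable rules, and write $N=N(\mathbb R^d)$.

**Theorem 6.1.** *For every dataset, and for known or unknown $C$,*
$$d_{TV}(\theta^{TD},\theta^*)\le\mathbb EN-1 .$$

*Proof.* For any Borel set $A$, Theorem 4.2 gives
$$\mathbb P(\theta^{TD}\in A)-\mathbb P(\theta^*\in A)=\mathbb P(\theta^{TD}\in A)+\mathbb P(\theta^*\in A^c)-1\le\mathbb EN(A)+\mathbb EN(A^c)-1 .\quad\square$$

It remains to bound the number of surplus solutions. A Gaussian draw of the transitions is not a stochastic matrix, so the usual contraction argument is unavailable. A union bound over policies could cost a factor $|\mathcal A|^M$. We instead estimate the integral of Equation 5 directly, using two lemmas. In both, $G$ has independent standard normal entries.

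**Lemma 6.1** (Gaussian Determinants)**.** *Let $J$ be a matrix with $\|J\|_{HS}<1$, let $\Delta=\det(I-GJ)$, and let $\xi\sim\mathcal N(0,I)$. Then*
$$\mathbb E\Delta=1,\qquad\mathbb E\Delta^2\le\frac1{1-\|J\|_{HS}^2},\qquad\mathbb P(\Delta<0)=\tfrac12\mathbb P(\|J\xi\|>1).$$

*Proof.* See Appendix A.1. □

**Lemma 6.2** (Conditioned Determinants)**.** *Let $J^TJ\preceq L^TL$ with $\|L\|_{HS}\le1/4$ and $\|L\|_2\le\lambda$. Let $z$ be a unit vector and $\Pi=I-zz^T$. For a fixed vector $\xi$, put $\Delta(\xi)=\det(I-\xi z^TJ-G\Pi J)$. Then*
$$\mathbb E|\Delta(\xi)|\le\begin{cases}\big(1+2e^{-1/(20\lambda^2)}\big)\,|1-z^TJ\xi|&\text{if }\|L\xi\|\le1/2,\\[2pt]6\,\|L\xi\|&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix A.2. □

The next theorem assumes a gain condition, which limits how far the targets move when the TD equation is perturbed. It involves only the observed data, and not the sampled model.

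**Theorem 6.2.** *Let $C$ be known. Suppose that a matrix $L$ with $\|L\|_{HS}\le1/4$ and $\|L\|_2\le\lambda$ satisfies*
$$\|c(\theta)-c(\theta')\|_C\le\|L\Lambda^{-1/2}(g(\theta)-g(\theta'))\|\quad\text{for all }\theta,\theta'.\tag{9}$$
*With $\ell=\ln(\sup S/\inf S)$,*
$$d_{TV}(\theta^{TD},\theta^*)\le\mathbb EN-1\le(4+20d\ell)\,e^{-1/(100\lambda^2)} .$$

*Proof.* Put $y(\theta)=\Lambda^{-1/2}g(\theta)$. If $g(\theta)=g(\theta')$, Equation 9 gives $c(\theta)=c(\theta')$, and then $\Lambda\theta=\Lambda\theta'$. So $y$ is injective. The same argument for derivatives shows that $Dy$ is invertible wherever $c$ is differentiable. At such points, define
$$J=C^{1/2}Dc\,(Dy)^{-1},\qquad z=C^{1/2}c/S,\qquad\xi=y/S .$$
Equation 9 gives $J^TJ\preceq L^TL$.

Write $W=\Lambda^{1/2}GC^{1/2}$. Given $Wc=g$, the matrix $G$ has the law of $\xi z^T+G\Pi$. With $p_0$ the standard normal density, Equations 4 and 5 become
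$$|q|=|\det Dy|\,S^{-d}p_0(\xi)\,|1-z^TJ\xi|,\qquad\omega=|\det Dy|\,S^{-d}p_0(\xi)\,\mathbb E|\Delta(\xi)| .$$
We split $\mathbb EN=\int\omega$ over $\mathcal G=\{\theta:\|L\xi(\theta)\|\le1/2\}$ and its complement.

*The set $\mathcal G$.* Suppose $\theta,\theta'\in\mathcal G$ solve Equation 3 for the same $\zeta$. Equation 9 gives
$$|S(\theta)-S(\theta')|\le\|c(\theta)-c(\theta')\|_C\le\tfrac12|S(\theta)-S(\theta')|.$$
The scales are therefore equal, and injectivity gives $\theta=\theta'$. Thus $\int_{\mathcal G}|q|=\mathbb E\tilde N(\mathcal G)\le1$. By Lemma 6.2,
$$\int_{\mathcal G}\omega\le1+2e^{-1/(20\lambda^2)} .$$

*The complement.* Here we remove the dependence of the scale on $\theta$ by averaging over scales. Let $h=1/(10d)$ and $F(u)=\|Lu\|\,\mathbf 1\{\|Lu\|>0.45\}$. For $\theta\notin\mathcal G$ and $s\in[S,Se^h]$,
$$s^{-d}p_0(y/s)\ge e^{-0.1}S^{-d}p_0(\xi),\qquad F(y/s)\ge e^{-0.1}\|L\xi\|,$$
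where the second inequality uses $e^{-0.1}/2>0.45$. Therefore
$$S^{-d}p_0(\xi)\,\|L\xi\|\le\frac{e^{0.2}}h\int_{\inf S}^{e^h\sup S}s^{-d}p_0(y/s)F(y/s)\,\frac{ds}s .$$
The right side depends on $\theta$ only through the injective map $y$. Lemma 6.2 and a change of variables give
$$\int_{\mathcal G^c}\omega\le6e^{0.2}\,\frac{\ell+h}h\int p_0(u)F(u)\,du .$$
By the Cauchy–Schwarz inequality and Theorem 3.3, the last integral is at most $\frac14e^{-1/(100\lambda^2)}$. Hence $\int_{\mathcal G^c}\omega\le2(10d\ell+1)e^{-1/(100\lambda^2)}$. Adding the two parts proves the claim. □

We verify Equation 9 under a convergence condition of the type introduced by Melo et al. [2008]. Suppose that, for some $\kappa<1$,
$$n(u)^2:=\gamma^2\sum_{i=1}^M\max_{a\in\mathcal A}\big(\phi(x_i',a)^Tu\big)^2\le\kappa^2\|u\|_\Lambda^2\quad\text{for all }u.\tag{10}$$
Every dataset satisfies this once $\beta$ is large enough. Take $C=\operatorname{diag}(\sigma^2,\nu)$, where $\nu$ lists the empirical frequencies of the nonterminal next states. The scale can then be read off a forward pass:
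$$S(\theta)^2=\sigma^2+\frac{\gamma^2}M\sum_iV_\theta(x_i')^2 .$$

**Corollary 6.1.** *Consider clipped Q-learning under Equation 10 with this $C$. Let $d'=\gamma^2\sum_{i,a}\|\phi(x_i',a)\|^2_{\Lambda^{-1}}$, and suppose $M\ge16d'/(1-\kappa)^2$. Then, whatever the number of parameters,*
$$d_{TV}(\theta^{TD},\theta^*)\le\Big(4+10M(1+|\mathcal A|)\ln\big(1+V_{\max}^2/\sigma^2\big)\Big)\exp\Big(-\frac{(1-\kappa)^2M}{100|\mathcal A|}\Big).$$
*For each $s$, Equation 1 converges to a unique equilibrium $\theta(s)$. With probability at least $1-\exp(-(1-\kappa)^2M/(32|\mathcal A|))$, the update $s\leftarrow S(\theta(s))$ is a $\frac12$-contraction, and its fixed point gives $\theta^{TD}$.*

*Proof.* See Appendix B. □

## 7 ENSEMBLE UCB ESTIMATORS

We return to the setting of Section 5. Run the sampler $K$ times independently. This takes $K+1$ networks, since $\hat\theta$ is shared. Let $U(x)$ be the largest of the $K$ predictions at $x$, with $U(x)=+\infty$ if any run fails. The input $x$ may depend on the data, but not on the sampler's random draws.

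**Theorem 7.1.** *For every dataset with $Z$ invertible, every $K\ge1$, and every $x$,*
$$\mathbb P\big(f(x;\theta^*)\le U(x)\big)\ge\frac K{K+1},$$
*where $\theta^*$ follows the posterior independently of the $K$ runs.*

*Proof.* Theorem 5.1 couples the runs to independent posterior samples $\theta_1^*,\dots,\theta_K^*$ such that $U(x)\ge\max_jf(x;\theta_j^*)$. Together with $\theta^*$, these are $K+1$ exchangeable variables. So $f(x;\theta^*)$ is the strict maximum with probability at most $1/(K+1)$. □

We can also relate the posterior to the predictive variance of an ordinary ensemble. Let $C$ be known, and let
$$\sigma_{TD}^2(x)=\phi(x)^TZ^{-1}\Lambda Z^{-T}\phi(x)$$
be the predictive variance of Equation 1 at unit scale. Put $J=C^{1/2}Dc\,Z^{-1}\Lambda^{1/2}$, $\rho=\|J\|_{HS}$, and $\lambda=\|J\|_2$. If $\chi=\phi$, $v(\theta)=\theta$, and $C_\chi$ is the second moment of the features under some distribution, then $\rho^2$ is $\gamma^2$ times the average of $\sigma^2_{TD}$ under that distribution.

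**Theorem 7.2.** *(i) If $t>0$ and $\rho+\lambda t<1$, then for each $x$, with posterior probability at least $1-2e^{-t^2/2}$,*
$$|f(x;\theta^*)-f(x;\hat\theta)|\le\frac{t\,\hat s\,\sigma_{TD}(x)}{1-\rho-\lambda t}.$$

*(ii) Consider any sequence of problems and inputs with $\sigma_{TD}(x)>0$, $\lambda\to0$, and $\rho\to\rho_0<\infty$. If $\rho_0<1$, then under the posterior,*
$$\frac{f(x;\theta^*)-f(x;\hat\theta)}{\hat s\,\sigma_{TD}(x)}\ \Rightarrow\ \mathcal N\Big(0,\frac1{1-\rho_0^2}\Big).$$
*If $\rho_0>1$, the discounted return diverges with posterior probability at least $\frac12-o(1)$.*

*Proof.* We have $a=\|J\xi\|$ with $\xi$ standard normal, and $\phi(x)^Te\sim\mathcal N(0,\sigma_{TD}^2(x))$. With probability at least $1-2e^{-t^2/2}$, both $a\le\rho+\lambda t$ and $|\phi(x)^Te|\le t\sigma_{TD}(x)$. On this event the sampler succeeds, and the triangle inequality gives $s\le\hat s+as$. The bound thus holds for $\theta^{TD}$, and Theorem 5.1(i) transfers it to $\theta^*$.

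For (ii), $a^2$ has mean $\rho^2$ and variance at most $2\lambda^2\rho^2$. Also, $b/\hat s$ is centered with variance at most $\lambda^2$. So $a\to\rho_0$ and $b/\hat s\to0$ in probability. If $\rho_0<1$, the failure probability vanishes, and Equation 7 gives $s/\hat s\to(1-\rho_0^2)^{-1/2}$. Slutsky's theorem and the coupling give the limit. If $\rho_0>1$, then $\mathbb P(a<1)\to0$, and Equation 8 gives $\mathbb P(\det(I-T)<0)\to\frac12$. □

The predictive standard deviation of semi-gradient TD therefore gives a posterior UCB. In the limit above with $\rho_0<1$, it matches the width of the posterior after multiplication by one constant, $\hat s/\sqrt{1-\rho^2}$, which is the same at every input.

## 8 CONCLUSION

Semi-gradient TD with a randomized prior has a posterior interpretation. The relevant posterior is over rewards and transitions, and the perturbation must be scaled by the noise level of the network's own targets. For policy evaluation, the only error is an observable failure event, whose probability is at most twice that of a divergent return. For Q-learning, the error is at most the expected number of surplus Bellman solutions, and it is exponentially small under a gain condition.

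The results have limitations. They concern linearized networks, and apply to finite networks only where the linearization is accurate. The likelihood is Gaussian with a covariance that does not depend on the input, and the prior is conjugate to it. For general state spaces this is a modeling choice, and our UCBs are posterior statements under it. The sampler reproduces the posterior of one value function at a time, and not the joint posterior across policies. We prove no regret bound and report no experiments.

Two questions seem most useful for further work. One is whether input-dependent noise admits a similar low-dimensional correction. The other is whether the gain condition can be relaxed enough to cover the early stage of exploration.

# Supplementary Material

## A PROOFS OF THE LEMMAS

### A.1 PROOF OF LEMMA 6.1

Let $\tau_1,\dots,\tau_n$ be the nonzero singular values of $J$. By rotation invariance, $\Delta$ has the law of $\det(I_n-G'\operatorname{diag}\tau)$, where $G'$ is an $n\times n$ standard Gaussian matrix. Expanding in principal minors gives
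$$\det(I_n-G'\operatorname{diag}\tau)=\sum_{E\subseteq\{1,\dots,n\}}(-1)^{|E|}\det(G'_{EE})\prod_{i\in E}\tau_i .$$
The minors are orthogonal in $L^2$, and $\mathbb E\det(G'_{EE})^2=|E|!$. So $\mathbb E\Delta=1$ and
$$\mathbb E\Delta^2=\sum_E|E|!\prod_{i\in E}\tau_i^2\le\sum_{j\ge0}\Big(\sum_i\tau_i^2\Big)^j=\frac1{1-\|J\|_{HS}^2}.$$
For the last claim, apply Equation 8 with no data, $\beta=1$, $C=I$, and $c(\theta)=(1,J\theta)$. In this case $Z=I$, $T=GJ$, and $a=\|J\xi\|$.

### A.2 PROOF OF LEMMA 6.2

Suppose first that $\|L\xi\|\le1/2$, so that $\|J\xi\|\le1/2$. Put $u=\Pi J\xi/(1-z^TJ\xi)$, which has norm at most 1. The Sherman–Morrison formula gives
$$\Delta(\xi)=(1-z^TJ\xi)\det(I-G\tilde J),\qquad\tilde J=\Pi J(I-\xi z^TJ)^{-1}=(\Pi+uz^T)J .$$
Since $(\Pi+uz^T)(\Pi+uz^T)^T=\Pi+uu^T\preceq2I$, we have $\tilde J^T\tilde J\preceq2L^TL$. In particular, $\|\tilde J\|_{HS}^2\le1/8$.

Let $\tilde\Delta=\det(I-G\tilde J)$. Lemma 6.1 and Theorem 3.3 give $\mathbb E\tilde\Delta=1$, $\mathbb E\tilde\Delta^2\le8/7$, and
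$$\mathbb P(\tilde\Delta<0)\le\tfrac12\exp\Big(-\frac{(2^{-1/2}-1/4)^2}{2\lambda^2}\Big)\le\tfrac12e^{-1/(10\lambda^2)} .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E|\tilde\Delta|=1+2\,\mathbb E\max(-\tilde\Delta,0)\le1+2e^{-1/(20\lambda^2)} .$$
This proves the first case. We also have $\mathbb E|\tilde\Delta|\le\sqrt{8/7}<1.1$. Hence $\mathbb E|\Delta(0)|\le1.1$, and $\mathbb E|\Delta(\xi)|\le1.65$ throughout the first case.

Now suppose that $\|L\xi\|>1/2$, and put $t_0=1/(2\|L\xi\|)<1$. The function $t\mapsto\Delta(t\xi)$ is affine, because $t$ multiplies a matrix of rank at most one. Therefore
$$\Delta(\xi)=t_0^{-1}\Delta(t_0\xi)-(t_0^{-1}-1)\Delta(0),$$
and $\mathbb E|\Delta(\xi)|\le2.75/t_0\le6\|L\xi\|$.

## B PROOF OF COROLLARY 6.1

Fix $\theta,\theta'$. Let $u=\theta-\theta'$, let $\eta=g(\theta)-g(\theta')$, and let $\delta\in\mathbb R^M$ have entries $\gamma(V_\theta(x_i')-V_{\theta'}(x_i'))$. Maximization and clipping are nonexpansive, so $\|\delta\|\le n(u)$.

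We have $u=\Lambda^{-1}\eta+\Lambda^{-1}\Phi^T\delta$. Equation 10 and $\|\Lambda^{-1/2}\Phi^T\|_2\le1$ give $n(\Lambda^{-1}\Phi^T\delta)\le\kappa\|\delta\|$. Since $n$ is a seminorm,
$$\|c(\theta)-c(\theta')\|_C=\frac{\|\delta\|}{\sqrt M}\le\frac{n(\Lambda^{-1}\eta)}{(1-\kappa)\sqrt M}.$$
Let $\Phi'_{\mathcal A}$ have a row $\phi(x_i',a)^T$ for every pair $(i,a)$. Bounding the maximum in $n$ by a sum shows that Equation 9 holds with
$$L=\frac{\gamma\,\Phi'_{\mathcal A}\Lambda^{-1/2}}{(1-\kappa)\sqrt M},\qquad\|L\|_{HS}^2=\frac{d'}{(1-\kappa)^2M}\le\frac1{16},\qquad\|L\|_2^2\le\frac{|\mathcal A|}{(1-\kappa)^2M}.$$
The last inequality applies Equation 10 to each action.

Let $E$ be the span of the rows of $\Phi$ and $\Phi'_{\mathcal A}$. The map $c$ depends on $\theta$ only through its projection onto $E$. Solutions of Equation 2 are therefore in bijection with solutions of its projection onto $E$. The projected problem is the same model with features in $E$. In bounding $\mathbb EN$ by Theorem 6.2, we may thus replace $d$ by $\dim E\le M(1+|\mathcal A|)$. Together with $\ell\le\frac12\ln(1+V_{\max}^2/\sigma^2)$ and Theorem 6.1, this gives the total variation bound.

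For convergence, note that
$$u^T\eta\ge\|u\|_\Lambda^2-\|\Phi u\|\,\|\delta\|\ge(1-\kappa)\|u\|_\Lambda^2\ge(1-\kappa)\beta\|u\|^2 .$$
So $g$ is Lipschitz and strongly monotone, and Equation 1 converges exponentially to a unique equilibrium $\theta(s)$. By Equation 9, the map $s\mapsto S(\theta(s))$ has Lipschitz constant at most $\|L\Lambda^{-1/2}\zeta\|$. By Theorem 3.3, this exceeds $1/2$ with probability at most $\exp(-(1-\kappa)^2M/(32|\mathcal A|))$.
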